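# A SHORT PROOF OF THE CONSISTENCY OF NEAREST NEIGHBOR ESTIMATES OF ENTROPY

Claude

*Autonomous unpublished manuscript*

## SYNOPTIC ABSTRACT

We give a short, elementary proof that the $k$-nearest neighbor estimator of entropy, with $k$ fixed, is asymptotically unbiased and has variance tending to zero. The random vector $X$ may have any density with finite entropy. The first assertion requires $E[\ln^+|X|]<\infty$, and the second requires $E[(\ln^+|X|)^2]<\infty$. These moment conditions cannot be weakened: without them the estimator has no finite mean, respectively no finite variance, at any sample size. The proof counts the sample points that are isolated at a given radius, and rests on one comparison of volumes and two tail bounds.

**Key Words and Phrases:** Asymptotic unbiasedness, bounded differences, entropy, isolated points, $k^{th}$ nearest neighbor, mean square consistency.

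## 1. INTRODUCTION

The internal entropy of a molecule is often estimated from simulated torsional angles. Little is known in advance about their joint density, so an estimator is best justified without assumptions on the shape or smoothness of that density.

Let $X,X_1,X_2,\ldots$ be independent random vectors in $\mathbb R^p$ with a common probability density function (pdf) $f$. The entropy of $f$ is

$$H(f)=E[-\ln f(X)], \tag{1}$$

and it is called finite when $E|\ln f(X)|<\infty$. Fix an integer $k\ge1$. For $n>k$, let $R_i$ be the Euclidean distance from $X_i$ to its $k^{th}$ nearest neighbor among the other points of $X_1,\ldots,X_n$. Extending the case $k=1$ of Kozachenko and Leonenko (1987), Singh, Misra, Hnizdo, Fedorowicz, and Demchuk (2003) studied the estimator

$$\hat H_k^{(n)}=\frac1n\sum_{i=1}^n\ln\left(nvR_i^p\right)-\Psi(k), \tag{2}$$

where $v$ is the volume of the unit ball and $\Psi=\Gamma'/\Gamma$. Their main result (Theorems 8 and 11) is that

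$$\lim_{n\to\infty}E\big[\hat H_k^{(n)}\big]=H(f)\qquad\text{and}\qquad\lim_{n\to\infty}\mathrm{Var}\big[\hat H_k^{(n)}\big]=0. \tag{3}$$

They list no conditions on $f$, although their calculations treat $H(f)$ and $\mathrm{Var}[\ln f(X)]$ as finite. They find the limiting distribution of one summand of (2), and of a pair of summands, and then pass to the moments without justification. This last step is the real difficulty, and (3) can fail even for a uniform density (Section 3). Gaps of this kind in the literature were pointed out by Pál, Póczos, and Szepesvári (2010) and Penrose and Yukich (2011).

Several complete treatments have since appeared. For $k=1$, Penrose and Yukich (2013) derived mean square consistency from a general law of large numbers for locally determined functionals, under conditions that include $E|X|^\varepsilon<\infty$ for some $\varepsilon>0$. Bulinski and Dimitrov (2019, 2021) proved (3), first for $k=1$ and then for every $k$, by a long uniform integrability argument. They assume slightly more than logarithmic moments, together with integrability conditions on the largest and smallest local averages of $f$.

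The closest work, and the shortest rigorous treatment of general densities that we know, is that of Devroye and Györfi (2022). For $k=1$ and finite entropy, they showed that the estimator converges in $L^1$ if and only if $E[\ln^+|X|]<\infty$. They split the estimator into two parts. One is handled by a variance bound from Biau and Devroye (2015). The other is handled by the weak type and $L\log L$ inequalities for the Hardy–Littlewood maximal function, with a separate argument for small local averages. Their theorem does not cover the variance in (3).

The proof given here covers both limits and every $k$. Beyond elementary probability and integration, it uses only Lebesgue's differentiation theorem. It needs no estimates of maximal functions, no covering by cones, and no joint distribution of two neighbor distances. It also dispenses with the finiteness of $\mathrm{Var}[\ln f(X)]$.

Several ingredients are borrowed. The Poisson limit (9) is that of Kozachenko and Leonenko (1987) and Singh et al. (2003). Integrating tail bounds to justify the convergence of moments is also the plan of Bulinski and Dimitrov (2019). Lemma 5 is the standard packing argument, and Penrose and Yukich (2011) control large neighbor distances by related deterministic bounds. Bounding a variance by moving one point is the method of bounded differences (McDiarmid, 1989), and Singh and Póczos (2016), among others, apply that idea to this estimator. The simplification comes from Lemma 6, which replaces the maximal functions, and from bounding the variance one radius at a time. We have not found the resulting sharp condition for the variance in earlier work.

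In Section 2, we prove (3) and show that the moment conditions are necessary. Section 3 gives examples concerning the hypotheses, and Section 4 specializes the results to torsional angles.

## 2. MEAN AND VARIANCE OF THE $k^{th}$ NEAREST NEIGHBOR ESTIMATOR

We write $|x|$ for the Euclidean norm, $t^+=\max(t,0)$, $\ln^+t=(\ln t)^+$, $\|Y\|_2=(E[Y^2])^{1/2}$ and $\mathrm{sd}(Y)=\|Y-EY\|_2$. Balls are closed. The sample points are almost surely distinct, so we may define

$$T_i=\ln\left(nvR_i^p\right),\qquad F_n(u)=\frac1n\,\#\{i\le n:T_i\le u\}. \tag{4}$$

The $T_i$ depend on $n$ and are identically distributed.

In a finite list of points, call a point *$r$-isolated* if fewer than $k$ of the other points are at distance at most $r$ from it. Thus, when $nvr^p=e^u$, we have $T_i>u$ exactly when $X_i$ is $r$-isolated in the sample.

**Lemma 5.** *For any finite list of points, a ball of radius $s$ contains at most $k(1+2s/r)^p$ points that are $r$-isolated.*

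**Proof.** The balls of radius $r/2$ about these points lie in a ball of radius $s+r/2$. No $k+1$ of them have a common point, since each of their centers would then have $k$ others within distance $r$. Their total volume is therefore at most $kv(s+r/2)^p$. Divide by $v(r/2)^p$. ∎

The next lemma bounds both tails uniformly in $n$.

**Lemma 6.** *For every pdf $f$, every $n>k$ and every $u>0$,*

(a) $P[T_1>u]\le\alpha(u):=(k+1)\,P[2p\ln|X|>u]+4^pkv\,e^{-u/2}$,

(b) $P[T_1\le-u]\le\|F_n(-u)\|_2\le\beta(u):=2P[2\ln f(X)>u]+2e^{-u/4}$.

**Proof.** (a) Let $nvr^p=e^u$, and let $B$ be the ball of radius $s=e^{u/(2p)}$ about the origin. Except with probability at most $(k+1)P[|X|>s]$, the points $X_1,\ldots,X_{k+1}$ all lie in $B$, and then $R_1\le2s$. This proves (a) if $r\ge2s$. If $r<2s$, it suffices to add that, by symmetry and Lemma 5,

$$P[R_1>r,\ X_1\in B]\le\frac kn\left(\frac{4s}{r}\right)^p=4^pkv\,e^{-u/2}.$$

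(b) The first inequality holds because $P[T_1\le-u]=E[F_n(-u)]$. For the second, let $nvr^p=e^{-u}$ and $A=\{x:f(x)>e^{u/2}\}$. Let $N$ count the sample points that have another sample point within distance $r$, and let $Z$ count those among them that lie outside $A$. Let $M$ count all the sample points in $A$.

Then $N\le M+Z$. Also $N\ne1$, because both members of a close pair are counted. Hence

$$nF_n(-u)\le N\le2(N-1)^+\le2(M-1)^++2Z.$$

Since $M$ is binomial,

$$\|(M-1)^+\|_2^2\le E[M(M-1)]\le n^2\,P[X\in A]^2.$$

Since $f\le e^{u/2}$ outside $A$, conditioning on $X_2$ gives

$$P[X_1\notin A,\ |X_1-X_2|\le r]\le e^{u/2}vr^p=e^{-u/2}/n.$$

Summing over ordered pairs of sample points, we get $E[Z]\le ne^{-u/2}$. As $Z\le n$, this gives $\|Z\|_2^2\le n^2e^{-u/2}$. The triangle inequality now yields (b). ∎

We have $E[(Y^+)^q]=\int_0^\infty qu^{q-1}P[Y>u]\,du$ for any random variable $Y$. Thus, for $q=1$ or $2$, if $H(f)$ and $E[(\ln^+|X|)^q]$ are finite, then

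$$\int_0^\infty u^{q-1}\alpha(u)\,du<\infty\qquad\text{and}\qquad\int_0^\infty\beta(u)\,du<\infty. \tag{7}$$

We turn first to the mean.

**Theorem 8.** *If $H(f)$ is finite and $E[\ln^+|X|]<\infty$, then $\lim_{n\to\infty}E[\hat H_k^{(n)}]=H(f)$.*

**Proof.** Let $\xi$ be independent of $X$, with the gamma pdf $z^{k-1}e^{-z}/\Gamma(k)$, $z>0$. Put $T=\ln\xi-\ln f(X)$, so that $E[T]=\Psi(k)+H(f)$.

Fix a real $u$ and let $nvr^p=e^u$. Given $X_1=x$, the number of other sample points within distance $r$ of $x$ is binomial, with $n-1$ trials and mean

$$\frac{n-1}{n}\,e^u\cdot\frac1{vr^p}\int_{|y-x|\le r}f(y)\,dy.$$

By Lebesgue's differentiation theorem, the average of $f$ over this ball tends to $f(x)$ for almost every $x$. The Poisson limit of the binomial distribution and bounded convergence then give

$$P[T_1>u]\longrightarrow E\left[\sum_{j=0}^{k-1}\frac{(e^uf(X))^j}{j!}\,e^{-e^uf(X)}\right]=P[\xi>e^uf(X)]=P[T>u]. \tag{9}$$

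By Lemma 6 and (7), $T_1$ is integrable, and the integrand in

$$E[T_1]=\int_0^\infty\big(P[T_1>u]-P[T_1\le-u]\big)\,du \tag{10}$$

is dominated by the integrable function $\alpha+\beta$. Hence $E[T_1]\to E[T]$, and $E[\hat H_k^{(n)}]=E[T_1]-\Psi(k)\to H(f)$. ∎

The variance requires no limiting distribution.

**Theorem 11.** *If $H(f)$ is finite and $E[(\ln^+|X|)^2]<\infty$, then $\lim_{n\to\infty}\mathrm{Var}[\hat H_k^{(n)}]=0$.*

**Proof.** Fix a real $u$ and let $nvr^p=e^u$. Inserting a point $y$ into a list can create only one $r$-isolated point, namely $y$. It can end the isolation only of points within distance $r$ of $y$, and by Lemma 5 at most $3^pk$ of these were $r$-isolated. Moving one sample point therefore changes $F_n(u)$ by at most $c/n$, where $c=3^pk+1$. So the $n$ increments of the martingale $E[F_n(u)\mid X_1,\ldots,X_j]$, $0\le j\le n$, are bounded in absolute value by $c/n$. As they are orthogonal,

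$$\mathrm{sd}\big(F_n(u)\big)\le c/\sqrt n. \tag{12}$$

Let $b>0$. Averaging the identity $T_i=b-(b-T_i)^++(T_i-b)^+$ over $i$ gives

$$\hat H_k^{(n)}+\Psi(k)=b-\int_{-b}^bF_n(u)\,du-\int_b^\infty F_n(-u)\,du+\frac1n\sum_{i=1}^n(T_i-b)^+. \tag{13}$$

Apply Minkowski's inequality, using (12) for the first integral and Lemma 6(b) for the second. For the sum, Lemma 6(a) gives

$$\|(T_i-b)^+\|_2^2=\int_b^\infty2(u-b)P[T_1>u]\,du\le\int_b^\infty2u\,\alpha(u)\,du.$$

Therefore

$$\mathrm{sd}\big(\hat H_k^{(n)}\big)\le\frac{2bc}{\sqrt n}+\int_b^\infty\beta(u)\,du+\left(\int_b^\infty2u\,\alpha(u)\,du\right)^{1/2}. \tag{14}$$

With $b=n^{1/4}$, the right side tends to zero by (7). ∎

This completes the proof of (3). The following converse, which adapts an argument of Devroye and Györfi (2022), shows that the moment conditions lose nothing.

**Theorem 15.** *Let $q=1$ or $2$. If $E[(\ln^+|X|)^q]=\infty$, then $E|\hat H_k^{(n)}|^q=\infty$ for every $n>k$.*

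**Proof.** Condition on distinct values of $X_2,\ldots,X_n$. When $|X_1|$ is large enough, $R_1\ge|X_1|/2$, while $R_2,\ldots,R_n$ are bounded below by a positive constant. Then $\hat H_k^{(n)}\ge(p/n)\ln|X_1|-C$, where $C$ does not depend on $X_1$. So the conditional expectation of $|\hat H_k^{(n)}|^q$ is infinite. ∎

Thus, for densities of finite entropy, each limit in (3) holds as soon as the mean or variance in question is finite for a single $n>k$. In particular, for such densities, $\hat H_k^{(n)}\to H(f)$ in mean square if and only if $E[(\ln^+|X|)^2]<\infty$.

**Remark 16.** Under the hypotheses of Theorem 8, we may apply the seminorm $E|Y-EY|$ to (13) in place of $\mathrm{sd}(Y)$. The last term of (14) is then replaced by $2\int_b^\infty\alpha(u)\,du$, and so $E|\hat H_k^{(n)}-H(f)|\to0$. Together with Theorem 15, this gives the $L^1$ theorem of Devroye and Györfi (2022) for every $k$.

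**Remark 17.** The conclusion of Theorem 8 also holds if $H(f)=+\infty$, or if $H(f)=-\infty$ and $E[\ln^+|X|]<\infty$. In each case, the integral of one of the two terms in (10) stays bounded by Lemma 6. The integral of the other tends to infinity by (9) and Fatou's lemma.

## 3. EXAMPLES

We illustrate the role of the hypotheses with three distributions on the line.

(i) Following Devroye and Györfi (2022), let $X$ be uniform on the union of the intervals $[2^{2^j},\,2^{2^j}+1/(j(j+1))]$, $j\ge1$. Their total length is 1, so $\ln f(X)=0$ almost surely. However, $E[\ln^+X]=\infty$, and both statements in (3) fail by Theorem 15.

(ii) Let $X=e^{-Y}$, where $P[Y>y]=1/\ln y$ for $y\ge e$. Every $R_i$ is at most $\max_jX_j$, so

$$\hat H_k^{(n)}\le\ln(2n)-\Psi(k)-\min_{j\le n}Y_j.$$

Since $\int_e^\infty(\ln y)^{-n}dy=\infty$, the estimator has mean $-\infty$, and no variance, for every $n>k$. Hence finite entropy cannot simply be omitted from Theorem 11, even when $X$ is bounded.

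(iii) Let $X=e^{-Y}$, where $P[Y>y]=y^{-2}$ for $y\ge1$. Then $\ln f(X)=Y-3\ln Y+\ln2$ has finite mean and infinite variance. The average $-\frac1n\sum_i\ln f(X_i)$, which uses the true pdf, has infinite variance for every $n$. Yet $\hat H_k^{(n)}$ converges to $H(f)$ in mean square, by Theorems 8 and 11.

## 4. APPLICATIONS

A vector of $p$ torsional angles, recorded in $[0,2\pi)^p$, satisfies both moment conditions. For independent observations, the estimator (2) is therefore asymptotically unbiased and mean square consistent whenever the angles have a joint pdf of finite entropy. This pdf may be discontinuous or unbounded, and it may vanish on sterically forbidden regions of any shape.

Suppose further that the pdf is bounded, as is a Boltzmann–Gibbs density whose potential is bounded below. The entropy is then automatically finite, and the probabilities in $\alpha(u)$ and $\beta(u)$ vanish for large $u$. Taking $b=4\ln n$ in (14) gives $\mathrm{Var}[\hat H_k^{(n)}]=O((\ln n)^2/n)$.

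## REFERENCES

Biau, G. & Devroye, L. (2015). *Lectures on the Nearest Neighbor Method*. Springer, Cham.

Bulinski, A. & Dimitrov, D. (2019). Statistical estimation of the Shannon entropy. *Acta Mathematica Sinica, English Series*, 35, 17-46. arXiv:1801.02050.

Bulinski, A. & Dimitrov, D. (2021). Statistical estimation of the Kullback-Leibler divergence. *Mathematics*, 9, 544. arXiv:1907.00196.

Devroye, L. & Györfi, L. (2022). On the consistency of the Kozachenko-Leonenko entropy estimate. *IEEE Transactions on Information Theory*, 68, 1178-1185. arXiv:2102.12952.

Kozachenko, L. F. & Leonenko, N. N. (1987). Sample estimate of entropy of a random vector. *Problems of Information Transmission*, 23, 95-101.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989*, 148-188. Cambridge University Press.

Pál, D., Póczos, B. & Szepesvári, C. (2010). Estimation of Rényi entropy and mutual information based on generalized nearest-neighbor graphs. *Advances in Neural Information Processing Systems*, 23. arXiv:1003.1954.

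Penrose, M. D. & Yukich, J. E. (2011). Laws of large numbers and nearest neighbor distances. In *Advances in Directional and Linear Statistics*. Physica-Verlag, Heidelberg. arXiv:0911.0331.

Penrose, M. D. & Yukich, J. E. (2013). Limit theory for point processes in manifolds. *Annals of Applied Probability*, 23, 2161-2211.

Singh, H., Misra, N., Hnizdo, V., Fedorowicz, A. & Demchuk, E. (2003). Nearest neighbor estimates of entropy. *American Journal of Mathematical and Management Sciences*, 23, 301-321.

Singh, S. & Póczos, B. (2016). Analysis of $k$-nearest neighbor distances with application to entropy estimation. arXiv:1603.08578.
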